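\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}

\title{Recovery of Regimes in High-Dimensional Markov-Switching VAR Models: A Barrier at Three Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markov-switching VAR models are used to find the latent regimes of a multivariate time series. When the regimes differ across a fixed share of the $d$ variables, two consecutive observations reveal the regime to anyone who knows the parameters. We ask how long the series must be when the parameters are unknown. With two regimes, any length $T\gg\log d$ is enough. With three or more, we show that the worst-case length is $\min(k,\gamma^{-2})$, up to an arbitrarily small power of $d$. Here $k$ is the number of parents of a variable and $\gamma$ is the smallest distance between two rows of the transition matrix. In particular, for every $\varepsilon>0$ there are stable three-regime models with unit noise variance in which no estimator has expected error rate below $1/9-o(1)$ at $T=d^{1-\varepsilon}$, while the error with known parameters is exponentially small in $d$. At such lengths, the transition matrix and the number of regimes cannot be estimated either. The obstruction is a recoding of the regime path that has no analogue for two symbols. Above the threshold, a polynomial-time algorithm recovers the whole path without initialization.
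\end{abstract}

\noindent\textbf{Keywords:} High-Dimensional Time Series; Minimax Lower Bound; Symbolic Dynamics.

\section{Introduction}

Many time series alternate between a few modes of behavior that are not observed directly, such as phases of the business cycle or states of brain activity. The Markov-switching vector autoregression (VAR) describes this by letting a latent finite Markov chain select the autoregressive coefficients \cite{hamilton,krolzig}. Three questions are usually put to such a model: how many regimes there are, when each was active, and how they follow one another.

Penalized estimators for the high-dimensional model were proposed in \cite{monbet,maung}. Li, Safikhani and Shojaie \cite{li} proved consistency of a regularized approximate EM algorithm started near a sparse true parameter, and left the construction of a starting value open. They also observed numerically, in a two-regime example, that the signal about the regime grows with the dimension. This suggests that the three questions could be answered from a short series, without sparsity and long before the coefficients can be estimated.

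Work on related models points the same way. In Gaussian mixtures and Gaussian hidden Markov models, labels can be recovered when the dimension far exceeds the sample size \cite{ndaoud,kaddouri}. In mixtures of regressions, several responses that share a label help the EM algorithm \cite{wang}. Methods that need no starting value exist for mixtures of linear dynamical systems \cite{chenpoor,bakshi} and for regressions with heterogeneous designs \cite{jain}. They use batches of observations known to come from one regime, and their sample sizes grow at least linearly in the dimension.

In this work we show that the suggestion is right for two regimes and wrong for three. We study the favorable case in which any two coefficient matrices are at squared Frobenius distance of order $d$. Let $k\le d$ bound the number of parents of a variable, and let $\gamma$ be the smallest distance between two rows of the transition matrix. For $K\ge3$ regimes we prove:
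\begin{align*}
T\gg \log d+\min(\gamma^{-2},\,k\log d)&\quad\Longrightarrow\quad\text{the path can be recovered exactly;}\\
1\ll T\ll \min(\gamma^{-2},\,kd^{-\varepsilon})&\quad\Longrightarrow\quad\text{a constant fraction of errors is unavoidable.}
\end{align*}
The second statement is a worst-case bound over coefficient matrices. It holds for every $\varepsilon>0$ and for all estimators, whatever their running time. For $K=2$, the condition $T\gg\log d$ is enough. Thus, with three serially independent regimes, finding the regimes can take nearly as many observations as estimating all the coefficients with the regimes given. We know of no earlier lower bound of this kind for strongly separated regimes.

The difficulty comes from the autoregression. The covariance of the regressor $Y_{t-1}$ depends on the earlier regimes, so each regime appears as several clusters, one for each recent history. These clusters are easy to find. The hard part is to decide which of them share a coefficient matrix. We construct models in which the data cannot tell whether regimes 1 and 2 exchange their names immediately after each visit to regime 3. This exchange is a standard example of an automorphism of the one-sided shift \cite{bfk}, and by a theorem of Hedlund \cite{hedlund} nothing like it exists on two symbols. Our main technical step hides the exchange from all moments up to any prescribed order, using only contractions and noise of unit variance.

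Section~\ref{sec:model} describes the model and the algorithm. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. The proofs are outlined in Appendix~\ref{app:outline} and given in Appendices~\ref{app:lemmas}--\ref{app:upper}. The published results they use are stated in Appendix~\ref{app:useful}.

\paragraph{Notation.} We write $[K]=\{1,\dots,K\}$ and $z_s^t=(z_s,\dots,z_t)$. The Euclidean and spectral norms are $\|\cdot\|_2$, and the Frobenius norm is $\|\cdot\|_F$. The $i$-th coordinate vector is $e_i$, the vector of ones is $\mathbf 1$, and $\TV$ is total variation distance. The relation $a\gg b$ means $a/b\to\infty$. Positive constants $c,C$ may change from line to line and never depend on $d$, $T$, $k$ or $\gamma$.

\section{Regime Recovery for Markov-Switching VAR Models}\label{sec:model}

\subsection{Markov-switching VAR model}

Let $\{Z_t\}_{t\in\mathbb Z}$ be a stationary Markov chain on $[K]$ with transition matrix $P=(p_{ij})$. We observe $Y_0,\dots,Y_T\in\R^d$ from the stationary solution of
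\begin{equation}\label{eq:model}
Y_t=A_{Z_t}Y_{t-1}+\sigma_{Z_t}\epsilon_t ,
\end{equation}
where the $\epsilon_t$ are independent $N(0,I_d)$ vectors, independent of $Z$. This is the model of \cite{li}, with $A_i$ in place of $B_i^\top$. Each row of each $A_i$ has at most $k$ nonzero entries, so $k=d$ means no sparsity. The \emph{row gap} of the chain is
\[
\gamma=\gamma(P)=\min_{i\ne i'}\max_j|p_{ij}-p_{i'j}|.
\]
It is zero, for instance, when the regimes are independent over time. The error of an estimate $\hat z\in[K]^T$ is
\[
\err(\hat z,z)=\min_\pi\frac1T\#\{1\le t\le T:\pi(\hat z_t)\ne z_t\},
\]
where $\pi$ ranges over permutations of $[K]$. This is a pseudometric.

\subsection{A split-and-merge algorithm}\label{sec:alg}

The algorithm first splits the time points into groups that each contain a single regime, and then merges groups. Its tuning constants $\eta$, $L$ and $C$ depend only on $K$ and on the constants $\rho,\bar\sigma,\delta,p_0$ in the assumptions of Section~\ref{sec:theory}.

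\paragraph{Splitting.} Let $V_t=(Y_{t-1}^\top,Y_t^\top)^\top$. Call two times \emph{far} if they differ by more than $\ell=\lceil5\log d/\log(1/\rho)\rceil$. For far $t,v$, and then for all $t,s$, compute
\[
\Gamma_{tv}=\frac1{Td^2}\sum_{u\text{ far from }t,v}(V_t^\top V_u)^2(V_u^\top V_v)^2,
\qquad
D(t,s)=\max_{v\text{ far from }t,s}|\Gamma_{tv}-\Gamma_{sv}|.
\]
Link $t$ and $s$ when $D(t,s)\le\eta$. The \emph{label} $U_t$ is the connected component of $t$. The dissimilarity $D$ is adapted from neighborhood smoothing for networks \cite{zlz}.

\paragraph{Merging.} Apply one of four rules.
\begin{enumerate}
\item[(R1)] \emph{Two regimes.} Find a map $g'$ from labels to $\{1,2\}$ such that, along $L<t\le T$, the label $U_t$ is a function of $(g'(U_{t-L}),\dots,g'(U_t))$. Output $g'(U_t)$.
\item[(R2)] \emph{Transitions.} Call $S_t=U_{t-L}^t$ the state at time $t$. Let $\hat Q(s,B)$ be the fraction of transitions out of $s$ that enter the set $B$. Start from the partition of the states into singletons. In one round, link $s$ and $s'$ if $|\hat Q(s,B)-\hat Q(s',B)|\le\tau$ for every current cell $B$, and take the connected components as the new cells. Run $2L$ rounds, with the smallest $\tau\geq 0$ that leaves $K$ cells. Assign each label to the cell of a state that ends with it.
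\item[(R3)] \emph{Sparsity.} For each label $a$, compute the row-wise lasso estimate $\hat A_a$ on $\{t:U_t=a\}$, with penalty $C\sqrt{\log d/T}$. Merge $a$ and $a'$ if $\|\hat A_a-\hat A_{a'}\|_F^2<\delta d/2$.
\item[(R4)] \emph{Moments.} Use the threshold of (R3), but estimate the squared distance directly from traces of products of sample covariances, as specified in Appendix~\ref{app:upper}.
\end{enumerate}
Rule (R2) is a statistical form of state amalgamation \cite{williams,bfk}. Rule (R4) uses the method of Kong and Valiant \cite{kv17,kv18}. The algorithm stops with an arbitrary output if there are more than $K^{L+1}$ labels or if a step is undefined. The searches in (R1) and (R2) therefore have bounded size, and the running time is polynomial in $d$ and $T$.

\section{Theoretical Guarantees}\label{sec:theory}

\begin{assumption}[Stability]\label{a:stable}
For constants $\rho\in(0,1)$ and $\bar\sigma\ge1$, we have $\|A_i\|_2\le\rho$ and $1/\bar\sigma\le\sigma_i\le\bar\sigma$ for all $i$.
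\end{assumption}
\begin{assumption}[Separation]\label{a:sep}
For a constant $\delta>0$, we have $\|A_i-A_j\|_F^2\ge\delta d$ for all $i\ne j$.
\end{assumption}
\begin{assumption}[Transition probabilities]\label{a:trans}
For a constant $p_0>0$, we have $p_{ij}\ge p_0$ for all $i,j$.
\end{assumption}

\noindent The norm bound is the stationarity condition of \cite{li}. Under it, Assumption~\ref{a:sep} asks for the largest possible order of separation. If the $A_i$ were known, the minimizer of $\|Y_t-A_iY_{t-1}\|_2$ would differ from $Z_t$ with probability at most $Ce^{-cd}$, by Lemma~\ref{l:gauss}(a).

\subsection{A barrier for three or more regimes}

For $K\ge3$, define a recoding $\phi$ of paths $z\in[K]^{\mathbb Z}$ by
\[
\phi(z)_t=\begin{cases}3-z_t&\text{if }z_{t-1}=3\text{ and }z_t\in\{1,2\},\\ z_t&\text{otherwise.}\end{cases}
\]
It keeps the visits to regime 3 in place, so it is its own inverse. The first lemma gives a model of fixed dimension in which $\phi$ only changes the sign of one edge of a long cycle.

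\begin{lemma}[A twisted cycle]\label{l:block}
Let $K\ge3$ and $N\ge2$. There are a dimension $b$, distinct matrices $a_1,\dots,a_K\in\R^{b\times b}$ of spectral norm less than one, and an assignment to each coordinate of a position on the cycle $0,1,\dots,N,0$, with the following properties. Let $\Omega(z)$ be the covariance matrix of $Y_0^T$ in model \eqref{eq:model} with these matrices, unit variances and path $z$. For all $z$ and $T$:
\begin{enumerate}
\item[(i)] an entry of $\Omega(z)$ is zero unless its two positions are equal or adjacent;
\item[(ii)] $\Omega(\phi(z))$ is obtained from $\Omega(z)$ by negating the entries between positions $N$ and $0$;
\item[(iii)] $\Omega(z)$ depends only on $z_{-1}^T$.
\end{enumerate}
\end{lemma}

\noindent The second lemma shows that such a sign is hard to see in an unknown basis. Let $X$ be a centered Gaussian $b\times m$ matrix with covariance $\Omega$. Append $n-b$ independent standard Gaussian rows, multiply on the left by an independent Haar orthogonal matrix, and call the resulting law $\mathbb M_\Omega$.

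\begin{lemma}[Effect of a random rotation]\label{l:rot}
Let $\Omega$ satisfy (i), and let $\Omega'$ be obtained from it as in (ii). Suppose that both have their eigenvalues in $[1/4,\kappa]$, where $\kappa\ge1$. Then, for $n\ge b$,
\[
\TV(\mathbb M_\Omega,\mathbb M_{\Omega'})\le C(m/n)^{(N+1)/2},
\]
where $C$ depends only on $b$, $N$ and $\kappa$.
\end{lemma}

We can now state the main theorem. Given a prior $\Pi$ on $(A_1,\dots,A_K)$, let $\mathbb Q_z$ be the law of $Y_0^T$ when the matrices are drawn from $\Pi$, all $\sigma_i=1$, and the path is $z$.

\begin{theorem}[Indistinguishable paths]\label{t:main}
For every $K\ge3$ and $\varepsilon\in(0,1)$ there are $\rho<1$, $\delta>0$ and $C$ such that the following holds. For $d\ge C$ and $d^\varepsilon\le k\le d$ there is a prior $\Pi$, supported on matrices that have at most $k$ nonzero entries per row and satisfy Assumptions~\ref{a:stable} and~\ref{a:sep}, for which
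\[
\sup_{z\in[K]^{\mathbb Z}}\TV(\mathbb Q_z,\mathbb Q_{\phi(z)})\le\frac Cd\qquad\text{whenever }1\le T\le kd^{-\varepsilon}.
\]
\end{theorem}

\noindent The bound holds for every path, so it bears on all three questions of the introduction.

\begin{corollary}[What cannot be estimated]\label{c:main}
In the setting of Theorem~\ref{t:main}, draw the matrices from $\Pi$ and let $1\le T\le kd^{-\varepsilon}$.
\begin{enumerate}
\item[(a)] \emph{The path.} Let $P$ satisfy Assumption~\ref{a:trans}, with the regimes numbered so that rows 1 and 2 attain $\gamma(P)$. Let $P'$ be $P$ with $p_{31}$ and $p_{32}$ exchanged. Every estimator satisfies
\[
\max_{Q\in\{P,P'\}}E_{Q}\err(\hat Z,Z)\ge p_0^2-C\left(\gamma\sqrt T+T^{-1/2}+d^{-1}\right).
\]
\item[(b)] \emph{The transition matrix.} Suppose in addition that all rows of $P$ are equal and $p_{31}\ne p_{32}$. The regimes are then serially independent under $P$ and dependent under $P'$, but the two laws of the data are within $C/d$ in total variation.
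\item[(c)] \emph{The number of regimes.} Take any chain on the $K-1$ regimes $[K]\setminus\{2\}$ with transition probabilities at least $p_0$. There is an irreducible chain on all $K$ regimes, with stationary probabilities at least $p_0^2$, such that the two laws of the data are within $C/d$ in total variation.
\end{enumerate}
\end{corollary}

\noindent For three independent and equally likely regimes we have $P'=P$ and $\gamma=0$. With $k=d$, part (a) gives an expected error of at least $1/9-o(1)$ for $1\ll T\le d^{1-\varepsilon}$, even when $K$, $P$ and the variances are known. Part (c) puts no condition on the row gap of the smaller model. It shows that no selection criterion can reliably tell two persistent regimes from three at these lengths, once the larger model may have forbidden transitions.

\subsection{Statistical analysis of the algorithm}

In this subsection $d\to\infty$, the constants $K,\rho,\bar\sigma,\delta,p_0$ are fixed, and
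\begin{equation}\label{eq:T}
T\gg\log d,\qquad \log T=O(\log d).
\end{equation}
The parameters may vary arbitrarily with $d$ subject to the assumptions.

\begin{lemma}[Splitting]\label{l:split}
Under Assumptions~\ref{a:stable}--\ref{a:trans} and \eqref{eq:T}, there are constants $\eta$ and $L$ such that, with probability tending to one, there are maps $f$ and $g$ with
\[
U_t=f(Z_{t-L}^t)\quad\text{and}\quad Z_t=g(U_t)\qquad\text{for all }1\le t\le T.
\]
\end{lemma}

\noindent The maps may depend on the data. The lemma says that a very short series determines the path up to an invertible recoding with finite memory. Recodings such as $\phi$ are therefore the only obstacle to recovery.

\begin{theorem}[Exact recovery]\label{t:upper}
Under Assumptions~\ref{a:stable}--\ref{a:trans} and \eqref{eq:T}, the algorithm of Section~\ref{sec:alg} has $\err(\hat Z,Z)=0$ with probability tending to one in each of the following cases:
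\begin{enumerate}
\item[(1)] $K=2$, with rule (R1);
\item[(2)] $T\gamma^2\to\infty$, with rule (R2);
\item[(3)] $T\gg k\log d$, with rule (R3);
\item[(4)] $T\ge d^{1-\varepsilon_0}$, with rule (R4), where $\varepsilon_0>0$ depends only on $\rho$, $\bar\sigma$ and $\delta$.
\end{enumerate}
\end{theorem}

The two theorems give the exact threshold on the polynomial scale. Let $K\ge3$, $T=d^{\alpha}$ and $k=d^{\beta}$, and consider all chains with $\gamma\ge d^{-\nu}$, where $\alpha,\nu>0$ and $0<\beta\le1$. If
\[
\alpha>\min(\beta,2\nu),
\]
then exact recovery is possible for all values of the constants in the assumptions. If $\alpha<\min(\beta,2\nu)$, then for some values of these constants the minimax error stays bounded away from zero. For the latter claim, apply Corollary~\ref{c:main}(a) to a chain with row gap $d^{-\nu}$ and $p_{31}=p_{32}$. Case (4) shows that $\rho$ and $\delta$ in Theorem~\ref{t:main} cannot both be chosen independently of $\varepsilon$.

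Once the path is known, the lasso can be run within each regime. In case (3), the proof shows that every row is then estimated with squared error $O_P(k\log d/T)$, uniformly over rows. This is the oracle estimator used as a benchmark in \cite{li}. Under our assumptions it can thus be computed without a starting value, even when the total number of nonzero coefficients is far larger than $T$.

\section{Discussion}\label{sec:disc}

Strong separation reveals the regime path up to a recoding. With two regimes, the only recoding is a change of names. With more, it must be resolved either by the dynamics of the chain, which takes about $\gamma^{-2}$ observations, or by comparing coefficient matrices, which can take nearly $k$. The first route recalls nonparametric hidden Markov models, where serial dependence is what makes the states identifiable \cite{gcr,agn}. Here the model is parametric and the regimes are far apart, and the need for serial dependence is caused by the dimension.

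The results have limits. The lower bound is a worst-case statement, and its $\rho$ and $\delta$ depend on $\varepsilon$. We have not determined the exponent for given $\rho$ and $\delta$. The upper and lower bounds differ by $d^\varepsilon$ and logarithmic factors, so they do not settle the case $k=d^{o(1)}$. The upper bound assumes separation of order $d$, and its constants grow quickly as $\rho\to1$. The algorithm is meant to establish the threshold, and we have not tested it numerically.

\appendix
\section*{Appendix}

\section{Proof outlines}\label{app:outline}

\textbf{Theorem~\ref{t:main}.} Let $\Lambda$ be the Laplacian of the path $1,\dots,N$, and put
\begin{equation}\label{eq:J}
J_0=\Lambda+e_1e_1^\top,\qquad J_1=\Lambda+e_Ne_N^\top.
\end{equation}
These matrices are tridiagonal and positive definite, with $J_0\mathbf 1=e_1$ and $J_1\mathbf 1=e_N$. Suppose that $x_{t-1}$ has covariance proportional to $J_1$ when $z_{t-1}=3$, and to $J_0$ otherwise. Let a further variable $y_t$ load on $\mathbf 1^\top x_{t-1}$, with opposite signs in regimes 1 and 2. Then $y_t$ is correlated with only one end of the path, and the previous regime decides which. So $y$ closes the path into a cycle, and $\phi$ negates one edge.

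With noise of unit variance, the covariances $J_0$ and $J_1$ must be produced by other observed variables, and these could create shortcuts across the cycle. We avoid shortcuts by an induction based on the fact that $\tr(J^{-1})J^{-1}-J^{-2}$ has a zero corner entry when $J$ is tridiagonal. We then fill the space with rotated copies of this block and change the copies one at a time.

\medskip\noindent\textbf{Theorem~\ref{t:upper}.} Given $Z$, the covariance of $V_t$ determines $Z_t$ and is nearly a function of the last few regimes. This gives Lemma~\ref{l:split}. Each merging rule then recovers the map $g$.

\section{Proof of lemmas in Section~\ref{sec:theory}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{l:block}]
A \emph{network} is a finite sequence of random vectors $w^{(0)},\dots,w^{(n)}$, called layers, together with a position in $[N]$ for each scalar coordinate, such that:
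\begin{itemize}
\item $w^{(n)}=\epsilon^{(n)}$ and $w^{(j)}=M_jw^{(j+1)}+\epsilon^{(j)}$ for $j<n$, where the $\epsilon^{(j)}$ are independent standard Gaussian vectors and $\|M_j\|_2<1$;
\item two coordinates, in any layers, are uncorrelated if their positions differ by more than one.
\end{itemize}
An \emph{output} is a vector $h=Mw^{(0)}\in\R^N$ such that $\Cov(h,w)$ is a multiple of $e_p$ for every coordinate $w$ of the network, where $p$ is the position of $w$. Let $\mathcal H$ be the set of matrices that are covariances of outputs with $\|M\|_2$ arbitrarily small.

The set $\mathcal H$ contains $0$ and is closed under positive scaling. It is closed under addition, because we can place two independent networks side by side, aligned at layer 0, and add their outputs. So $\mathcal H$ is a convex cone. Vectors and matrices indexed by an interval $\mathcal I\subset[N]$ are extended by zeros.

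\medskip\noindent\textbf{Step I: accumulating noise.} Let $J$ be tridiagonal and positive definite on $\mathcal I$, and let $\alpha>0$. We claim that
\begin{equation}\label{eq:step}
H:=\alpha J^{-1}-J^{-2}\in\mathcal H\quad\Longrightarrow\quad J^{-1}\in\mathcal H.
\end{equation}
Fix $\theta\in(0,1)$ and $n$. Take independent copies $h^{(0)},\dots,h^{(n)}$ of an output with covariance $H$ and $\|JM\|_2^2<1-\theta^2$, each with its own network. Using fresh standard Gaussian noise in $\R^{\mathcal I}$, define
\[
x^{(n+1)}=0,\qquad x^{(j)}=\theta x^{(j+1)}+Jh^{(j)}+\epsilon^{(j)}\quad(0\le j\le n).
\]
Put $x^{(j)}$ in layer $j$, and give $x_i^{(j)}$ position $i$. Put layer $i$ of the $j$-th old network in layer $i+j+1$. The matrix between consecutive layers is block diagonal. Its blocks are $[\theta I,\ JM]$, or $JM$ when $j=n$, and blocks of the old networks. Its norm is therefore less than one.

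The increments $Jh^{(j)}+\epsilon^{(j)}$ are independent with covariance $JHJ+I=\alpha J$. Hence every $\Cov(x^{(j)},x^{(j')})$ is a multiple of $J$. If $w$ is an old coordinate at position $p$, then $\Cov(x^{(j)},w)$ is a multiple of $Je_p$, by the definition of an output. So for \emph{every} coordinate $w$, old or new, $\Cov(x^{(j)},w)$ is a multiple of $Je_p$, where $p$ is the position of $w$.

Since $J$ is tridiagonal, we have built a network, and $J^{-1}x^{(0)}$ is an output. Its covariance is $\alpha vJ^{-1}$ with $v=\sum_{j=0}^n\theta^{2j}$. Dividing by $\sqrt{\alpha v}$ gives an output with covariance $J^{-1}$ and coefficient norm $\|J^{-1}\|_2/\sqrt{\alpha v}$. We can make $v$ arbitrarily large, which proves \eqref{eq:step}.

\medskip\noindent\textbf{Step II: every positive definite matrix on an interval is in $\mathcal H$.} We use induction on the length $q$ of the interval, whose points we number $1,\dots,q$. For $q=1$, apply \eqref{eq:step} with $J=\alpha=1$ and $H=0$.

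Let $q\ge2$, and let $J$ be tridiagonal and positive definite. Choose $\alpha=\tr J^{-1}$. This exceeds the largest eigenvalue of $J^{-1}$, so $H$ is positive definite. By Cramer's rule,
\[
\big((J-\zeta I)^{-1}\big)_{1q}=\frac{(-1)^{q+1}\prod_{i<q}J_{i,i+1}}{\det(J-\zeta I)}.
\]
Differentiating at $\zeta=0$ gives $(J^{-2})_{1q}=\alpha(J^{-1})_{1q}$, that is, $H_{1q}=0$.

Take $\zeta>0$ so small that $H'=H-\zeta I$ is positive definite, and let $u=H'e_1/\sqrt{H'_{11}}$. Then $uu^\top$ is supported on $\{1,\dots,q-1\}$. The Schur complement $H'-uu^\top$ is positive semidefinite and supported on $\{2,\dots,q\}$. Sharing $\zeta I$ between these two terms writes $H$ as a sum of positive definite matrices on two intervals of length $q-1$. By induction $H\in\mathcal H$, and by \eqref{eq:step} $J^{-1}\in\mathcal H$.

Now let $u\in\R^q$ have no zero entry, and let $\xi_0,\dots,\xi_q$ be independent $N(0,1)$ variables. For $\zeta>0$, the variables $u_i\{\xi_0+\zeta(\xi_1+\dots+\xi_i)\}$, $i\in[q]$, form a nondegenerate Gaussian Markov chain. Their covariance has a tridiagonal inverse, so it lies in $\mathcal H$. It tends to $uu^\top$ as $\zeta\to0$. The members of $\mathcal H$ supported on the interval thus form a convex cone that is dense in the positive semidefinite cone. A convex set in finite dimension has the same interior as its closure. This completes the induction.

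\medskip\noindent\textbf{Step III: the block.} Take $J_0,J_1$ from \eqref{eq:J}, and take $\alpha$ so large that $H_r=\alpha J_r^{-1}-J_r^{-2}$ is positive definite for $r=0,1$. By Step II, there are two independent networks with outputs $h^r$ of covariance $H_r$, whose coefficient matrices satisfy $\|J_rM\|_2<1$. Run both networks in time, in the same way in all regimes, by setting $w_t^{(j)}=M_jw_{t-1}^{(j+1)}+\text{noise}$.

Let $r(3)=1$ and $r(i)=0$ for $i\ne3$. Let $s(1)=1$, $s(2)=-1$ and $s(i)=0$ for $i\ge3$. Add a vector $x_t\in\R^N$ at positions $1,\dots,N$ and a scalar $y_t$ at position 0:
\[
x_t=J_{r(z_t)}h_{t-1}^{r(z_t)}+\text{noise},\qquad y_t=\frac{s(z_t)}{2\sqrt N}\mathbf 1^\top x_{t-1}+\text{noise}.
\]
To make all regimes distinct, add two more coordinates at position 0: white noise $w_t'$, and $x_t'=\theta_{z_t}w'_{t-1}+\text{noise}$, where $\theta_1=\theta_2=0$ and $\theta_i=1/i$ for $i\ge3$. This pair is independent of the rest and its law is unchanged by $\phi$, so we ignore it below.

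This defines distinct matrices $a_1,\dots,a_K$. In each of them, every layer feeds only the next one, through a matrix of norm less than one. Hence $\|a_i\|_2<1$. The whole vector at time $t$ is a function of the noise and of $(z_{t-1},z_t)$, which gives (iii).

Group together $y_t$, $x_{t-1}$ and the layers $w^{(j)}_{t-2-j}$ of both networks. Groups with different $t$ use disjoint noise variables, so they are independent. Within group $t$, write $r=r(z_{t-1})$. Then $\Cov(x_{t-1})=\alpha J_r$. As in Step I, $\Cov(x_{t-1},w)$ is a multiple of $J_re_p$ for every coordinate $w\ne y_t$ of the group, where $p$ is its position. Consequently $\Cov(y_t,w)$ is a multiple of $\mathbf 1^\top J_re_p$. This vanishes unless $(r,p)=(0,1)$ or $(r,p)=(1,N)$, which proves (i).

Finally, $\phi$ preserves every $r(z_t)$, and it negates $s(z_t)$ exactly when $r(z_{t-1})=1$. It therefore negates the covariances between $y_t$ and position $N$, and changes no other covariance. This proves (ii).
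\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:rot}]
We combine moment matching with a truncated second-moment calculation, of the kind used for spiked covariance models \cite{pwbm}. Constants depend on $b,N,\kappa$. We may assume $m\le c_0n$ for a small constant $c_0$, since otherwise the claim is trivial.

Let $\Theta$ be the first $b$ columns of the Haar matrix, and let $E_0$ denote expectation for a standard Gaussian $n\times m$ matrix $Y$. Given $\Theta$, the likelihood ratio with respect to this law depends only on $x=\mathrm{vec}(\Theta^\top Y)$:
\[
\mathcal L_{\Theta,\Omega}=(\det\Omega)^{-1/2}\exp\left\{\tfrac12\|x\|_2^2-\tfrac12x^\top\Omega^{-1}x\right\}\le2^{bm}e^{\|x\|_2^2/2}.
\]
Let $\Theta'$ be an independent copy of $\Theta$, and put $R=\Theta^\top\Theta'$. Each entry of $R$ is distributed as a coordinate of a uniform unit vector, so
\begin{equation}\label{eq:R}
\Pr(\|R\|_2>u)\le2b^2\exp\{-nu^2/(2b^2)\}.
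\end{equation}
Let $\mathcal G=\{\|R\|_2\le1/(4\kappa)\}$ and $\mu=n/(32b^2\kappa^2)$. Then $\Pr(\mathcal G^c)\le2b^2e^{-\mu}$. For a $b\times b$ matrix, boldface denotes its action on each of the $m$ columns.

\medskip\noindent\textbf{Step I: truncation.} Let $\tilde{\mathcal L}=\mathcal L\,1\{\|x\|_2^2\le\mu\}$. For $x\sim N(0,\Omega)$ we have $Ee^{\|x\|_2^2/(4\kappa)}\le2^{bm/2}$, so truncation removes mass at most $2^{bm/2}e^{-\mu/(4\kappa)}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\TV(\mathbb M_\Omega,\mathbb M_{\Omega'})\le Ce^{-cn}+\Big\{\sum_{\Omega_1,\Omega_2\in\{\Omega,\Omega'\}}\pm\,E_{\Theta,\Theta'}E_0\big[\tilde{\mathcal L}_{\Theta,\Omega_1}\tilde{\mathcal L}_{\Theta',\Omega_2}\big]\Big\}^{1/2},
\end{equation}
where the two mixed terms carry a minus sign. Each inner expectation is at most $2^{bm}e^{\mu/2}$. Hence $\mathcal G^c$ contributes at most $Ce^{-cn}$ to the sum.

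Now work on $\mathcal G$. Under $E_0$, the vectors $x$ and $x'=\mathrm{vec}(\Theta'^\top Y)$ are standard Gaussian with cross-covariance $\mathbf R$. Their joint precision matrix is at least $(1-\|R\|_2)I$. So their joint density, divided by the product of the marginal densities, is at most $2^{bm}\exp\{(\|x\|_2^2+\|x'\|_2^2)/(8\kappa)\}$. It follows that $E_0[\mathcal L_{\Theta,\Omega_1}\mathcal L_{\Theta',\Omega_2}]$ is finite, and that the region $\|x\|_2^2+\|x'\|_2^2>\mu$ contributes at most $4^{bm}e^{-\mu/(8\kappa)}$ to it. We may therefore remove the truncation on $\mathcal G$ at a cost $Ce^{-cn}$. With $\Delta_i=\Omega_i-I$, Gaussian integration gives
\[
E_0[\mathcal L_{\Theta,\Omega_1}\mathcal L_{\Theta',\Omega_2}]=\det(I-\Delta_1\mathbf R\Delta_2\mathbf R^\top)^{-1/2}=\sum_{j\ge0}\Psi_j(\Delta_1,\Delta_2,R),
\]
where $\Psi_j$ is a homogeneous polynomial of degree $j$ in the entries of $\Delta_1$.

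\medskip\noindent\textbf{Step II: the terms with $j\le N$ cancel.} Draw an independent uniform sign for each position. Let $S$ be the diagonal matrix that gives each coordinate the sign of its position. Replacing $R$ by $SR$ preserves its law and the event $\mathcal G$. Moreover,
\[
\Psi_j(\Delta_1,\Delta_2,SR)=\Psi_j(\mathbf S\Delta_1\mathbf S,\Delta_2,R).
\]
Consider a nonzero product of $j\le N$ entries of $\mathbf S\Delta_1\mathbf S$. By (i), each factor lies within one position or on one of the $N+1$ edges of the cycle. Its average over $S$ vanishes unless the two edges at each position carry numbers of factors with the same parity. Some edge carries no factor, so in that case every edge carries an even number. By (ii), the average is therefore the same for $\Omega_1=\Omega$ and $\Omega_1=\Omega'$. These terms cancel in \eqref{eq:cs}.

\medskip\noindent\textbf{Step III: the remaining terms.} On $\mathcal G$, the eigenvalues of $\Delta_1\mathbf R\Delta_2\mathbf R^\top$ have modulus at most $\omega=\kappa^2\|R\|_2^2\le1/16$. Thus $|\Psi_j|$ is bounded by the $j$-th term of the power series of $(1-\omega)^{-bm/2}$. Taylor's theorem gives
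\[
\sum_{j>N}|\Psi_j|\le C(m\omega)^{N+1}e^{bm\omega}.
\]
By \eqref{eq:R} and $m\le c_0n$, the right side has expectation at most $C(m/n)^{N+1}$. Since $e^{-cn}\le C(m/n)^{N+1}$, the lemma follows from \eqref{eq:cs}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:split}]
By Assumption~\ref{a:trans}, the chain mixes at a uniform geometric rate. A word of fixed length $n$ has stationary probability at least $p_0^n$, and its empirical frequency has variance $O(1/T)$. So for any fixed $n$, with probability tending to one,
\begin{equation}\label{eq:words}
\text{every word of length $n$ occurs at least $p_0^nT/2$ times in $Z_1^T$.}
\end{equation}

Condition on $Z$. The process is then centered Gaussian, and its covariance operator has norm at most $\bar\sigma^2/(1-\rho)^2$. The matrix $\Sigma_t=\Cov(Y_t)$ satisfies $\Sigma_t=A_{Z_t}\Sigma_{t-1}A_{Z_t}^\top+\sigma_{Z_t}^2I$, so its eigenvalues lie in $[\bar\sigma^{-2},\bar\sigma^2/(1-\rho^2)]$. Also $\|\Cov(V_t,V_u)\|_2\le C\rho^{|t-u|}$. Put $F_t=\Cov(V_t)$ and $\langle F,F'\rangle=\tr(F^\top F')/d$.

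\medskip\noindent\textbf{Step I: concentration.} Let $\bar\Gamma_{tv}=T^{-1}\sum_{u=1}^T\langle F_t,F_u\rangle\langle F_u,F_v\rangle$. We show that
\begin{equation}\label{eq:conc}
\max_{t,v\text{ far}}|\Gamma_{tv}-\bar\Gamma_{tv}|\to0\quad\text{in probability.}
\end{equation}
Both $\Gamma_{tv}$ and $\Gamma_{tv}^2$ are polynomials of degree at most 16 whose coefficients have absolute sum at most $Cd^4$. By Wick's formula, their expectations change by at most $Cd^4\rho^\ell\le C/d$ if we treat $V_t$, $V_v$ and the family $\{V_u:u\text{ far from }t,v\}$ as three independent groups. We do so to compute the first two moments.

Given $V_t,V_v$, the $u$-th summand $(V_t^\top V_u)^2(V_u^\top V_v)^2/d^2$ has mean
\[
d^{-2}\big\{(V_t^\top F_uV_t)(V_v^\top F_uV_v)+2(V_t^\top F_uV_v)^2\big\}.
\]
This is within $Cd^{-1/2}$ of $\langle F_t,F_u\rangle\langle F_u,F_v\rangle$ in $L^2$. By Wick's formula again, the conditional covariance of the summands $u$ and $u'$ is at most $C\rho^{|u-u'|}\{(\|V_t\|_2^2+\|V_v\|_2^2)/d\}^4$. Returning to the original process, we obtain
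\[
|E\Gamma_{tv}-\bar\Gamma_{tv}|\le C(\ell/T+d^{-1/2}),\qquad \mathrm{Var}(\Gamma_{tv})\le C(T^{-1}+d^{-1}).
\]
Apply Lemma~\ref{l:gauss}(b) with $p=3\log T$. With probability at least $1-T^{-3}$, the deviation of $\Gamma_{tv}$ from its mean is at most $C(\log T)^4(T^{-1/2}+d^{-1/2})$. A union bound and \eqref{eq:T} give \eqref{eq:conc}.

\medskip\noindent\textbf{Step II: geometry.} The recursion for $\Sigma_t$ shows that
\begin{equation}\label{eq:cont}
Z_{t-n}^t=Z_{s-n}^s\quad\Longrightarrow\quad\|F_t-F_s\|_2\le C\rho^{2n}.
\end{equation}
The matrix $F_t$ contains the blocks $\Sigma_{t-1}$ and $W_t=A_{Z_t}\Sigma_{t-1}$, and
\[
(A_{Z_t}-A_{Z_s})\Sigma_{t-1}=W_t-W_s-A_{Z_s}(\Sigma_{t-1}-\Sigma_{s-1}).
\]
Suppose $Z_t\ne Z_s$, and put $\Delta=F_t-F_s$. This identity and Assumption~\ref{a:sep} give $\langle\Delta,\Delta\rangle\ge c_1$ for a constant $c_1>0$. One of $|\langle\Delta,F_t\rangle|$ and $|\langle\Delta,F_s\rangle|$ is therefore at least $c_1/2$. By \eqref{eq:words} and \eqref{eq:cont}, a fixed fraction of the times $u$ have $|\langle\Delta,F_u\rangle|\ge c_1/4$. Hence, for a constant $\eta>0$,
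\begin{equation}\label{eq:gap}
(\bar\Gamma_{tt}-\bar\Gamma_{st})-(\bar\Gamma_{ts}-\bar\Gamma_{ss})=\frac1T\sum_u\langle\Delta,F_u\rangle^2\ge8\eta.
\end{equation}

Call $Z_{t-L}^t$ the context of $t$. By \eqref{eq:cont}, we can choose $L\geq 1$ so that replacing one index of $\bar\Gamma$ by a time with the same context changes its value by at most $\eta/2$.

If $t$ and $s$ have the same context, then $D(t,s)\le\eta/2+o_P(1)$. If $Z_t\ne Z_s$, then by \eqref{eq:gap} some $v_0\in\{t,s\}$ has $|\bar\Gamma_{tv_0}-\bar\Gamma_{sv_0}|\ge4\eta$. By \eqref{eq:words} and $T\gg\ell$, some $v$ far from $t$ and $s$ has the context of $v_0$. Thus $D(t,s)\ge3\eta-o_P(1)$. Both bounds are uniform in $t,s$. With probability tending to one, times with equal contexts are all linked and times with different regimes are never linked. This is the claim.
\end{proof}

\section{Proof of Theorem~\ref{t:main} and Corollary~\ref{c:main}}\label{app:lower}

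\begin{proof}[Proof of Theorem~\ref{t:main}]
\textbf{Step I: the prior.} Apply Lemma~\ref{l:block} with $N=\lceil4/\varepsilon\rceil$. Put $\rho=\max_i\|a_i\|_2$ and $\delta=\min_{i\ne j}\|a_i-a_j\|_F^2/(8b)$. For large $d$ we have $k\ge2b$. Let $r=\lfloor k/(2b)\rfloor$. Form $\lfloor d/k\rfloor$ groups of $k$ coordinates, and let the remaining coordinates be white noise. On each group, let $A_i$ act as
\[
O\,\mathrm{diag}(\underbrace{a_i,\dots,a_i}_{r},0)\,O^\top .
\]
Here $O$ is a Haar orthogonal matrix, the same for all regimes and independent across groups. Rows have at most $k$ nonzero entries, and $\|A_i\|_2\le\rho$. There are $r\lfloor d/k\rfloor\ge d/(8b)$ blocks, so Assumption~\ref{a:sep} holds.

\medskip\noindent\textbf{Step II: changing one block at a time.} Put $m=T+1$. Under $\mathbb Q_z$, the data of one group form a $k\times m$ matrix $OX$. The matrix $X$ stacks $r$ independent blocks with covariance $\Omega(z)$ and $k-rb\ge k/2$ rows of white noise. Pass from $\mathbb Q_z$ to $\mathbb Q_{\phi(z)}$ by replacing $\Omega(z)$ with $\Omega(\phi(z))$ in one block at a time. This takes at most $d$ steps.

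In one step, consider the $n=b+k-rb$ rows made of the changing block and the white noise of its group. By invariance of $O$, we may first rotate these rows by an independent Haar matrix without changing the law of the data. The two laws in this step are therefore images of $\mathbb M_{\Omega(z)}$ and $\mathbb M_{\Omega(\phi(z))}$ under the same Markov kernel.

A block trajectory equals $(I-\mathcal A)^{-1}$ applied to white noise, where $\mathcal A$ is a weighted time shift of norm at most $\rho$. So the eigenvalues of both covariance matrices lie in $[1/4,(1-\rho)^{-2}]$. Lemma~\ref{l:rot} gives
\[
\TV(\mathbb Q_z,\mathbb Q_{\phi(z)})\le Cd\,(T/k)^{(N+1)/2}\le Cd^{\,1-\varepsilon(N+1)/2}\le C/d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
Suppose first that rows 1 and 2 of $P$ are equal. At every time, the pasts of $Z$ and $\phi(Z)$ determine each other. The symbols $Z_{t-1}$ and $\phi(Z)_{t-1}$ index equal rows of $P$, and the next symbol is relabeled exactly when they equal 3. Hence $\phi(Z)$ is the stationary chain with matrix $P'$. Averaging Theorem~\ref{t:main} over $Z$ proves (b). The same theorem and the triangle inequality give
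\[
E_P\err(\hat Z,Z)+E_{P'}\err(\hat Z,Z)\ge E_P\err(Z,\phi(Z))-C/d.
\]
For each $j\in\{1,2\}$, a permutation comparing $Z$ with $\phi(Z)$ fails either at all times with $Z_{t-1}^t=(3,j)$ or at all times with $Z_{t-1}^t=(1,j)$. Each of these words has probability at least $p_0^2$, and its frequency has variance $O(1/T)$. So $E_P\err(Z,\phi(Z))\ge2p_0^2-CT^{-1/2}$. This proves (a) when $\gamma=0$.

In general, replace row 2 by row 1 in both $P$ and $P'$. By Assumption~\ref{a:trans}, the stationary distributions change by $O(\gamma)$, and each transition contributes at most $K\gamma^2/p_0$ to the Kullback--Leibler divergence. By Pinsker's inequality, the laws of $Z_{-1}^T$ change by at most $C\gamma\sqrt T$ in total variation. By Lemma~\ref{l:block}(iii), the two risks change by at most the same amount. This proves (a).

For (c), the chain $Z$ never visits 2, and $\phi$ renames as 2 each visit to 1 that follows a visit to 3. Thus $\phi(Z)_t$ determines $Z_t$, and $\phi(Z)_{t+1}$ is a function of $(Z_t,Z_{t+1})$. It follows that $\phi(Z)$ is a stationary irreducible Markov chain on $[K]$, in which every state has probability at least $p_0^2$. Average Theorem~\ref{t:main} over $Z$.
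\end{proof}

\section{Proof of Theorem~\ref{t:upper}}\label{app:upper}

We work on the event of Lemma~\ref{l:split} and on \eqref{eq:words} with $n=2L+2$. It suffices to show that each rule finds $g$ up to a permutation.

\medskip\noindent\textbf{Case (1).} The map $g$ meets the requirement of (R1). Let $g'$ be any map that meets it. On sequences $(z_t)_{t\le0}$, define $\psi(z)_t=g'(f(z_{t-L}^t))$. This map is continuous and commutes with the shift that deletes the last symbol. All words of length $2L+1$ occur in the sample, so the requirement implies that $z_t$ is a function of $\psi(z)_{t-L}^t$. Hence $\psi$ is injective.

It follows that $\psi$ permutes the finitely many sequences of each period. These are dense and the image of $\psi$ is compact, so $\psi$ is a homeomorphism. By Lemma~\ref{l:hedlund}, it is the identity or the exchange of the two symbols. Thus $g'(U_t)$ equals $Z_t$ up to that exchange.

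\medskip\noindent\textbf{Case (2).} The state $S_t$ is a function of the word $Z_{t-2L}^t$, and it determines $Z_{t-L}^t$. So $S_{t+1}$ is a function of $(S_t,Z_{t+1})$. Write $z(s)$ for the current regime of a state $s$, and $s\cdot j$ for its successor when the next regime is $j$.

For each word of length $2L+1$ ending in $i$, the fraction of its occurrences followed by $j$ is $p_{ij}+O_P(T^{-1/2})$. This follows from \eqref{eq:words} and the variance bound for a martingale with bounded increments. The corresponding fraction $\hat p(s,j)$ for a state is a weighted average of such fractions. Since $T\gamma^2\to\infty$, we may assume that $|\hat p(s,j)-p_{z(s)j}|\le\gamma/5$ for all $s,j$.

Call a cell \emph{pure} if all its states have the same current regime. For a pure cell $B$ of regime $j$,
\[
\hat Q(s,B)=\hat p(s,j)\,1\{s\cdot j\in B\}.
\]
Suppose that all cells are pure and that $\tau\le\gamma/2$. If $z(s)\ne z(s')$, then after possibly exchanging $s$ and $s'$ there is a $j$ with $p_{z(s)j}\ge p_{z(s')j}+\gamma$. For the cell $B$ that contains $s\cdot j$, we get $\hat Q(s,B)-\hat Q(s',B)\ge3\gamma/5>\tau$. So the cells stay pure in every round.

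Now take $\tau=\gamma/2$. Suppose that words agreeing in their last $n+1$ symbols have their states in the same cell, where $n\ge1$. This holds initially with $n=2L$. If two words agree in their last $n$ symbols, their states have the same current regime, and for each $j$ their successors lie in the same cell. Their values of $\hat Q$ differ by at most $2\gamma/5$, so the next round links them. After $2L$ rounds, the cells are exactly the $K$ regimes.

The smallest $\tau$ that leaves $K$ cells is therefore at most $\gamma/2$. Its $K$ cells are pure, so they are the regimes. It can be found among the boundedly many numbers $|\hat Q(s,B)-\hat Q(s',B)|$.

\medskip
In the last two cases, each label corresponds to a set of times $\mathcal T=\{t:Z_{t-L}^t\in\mathcal W\}$, where $\mathcal W$ is a nonempty set of words with a common last symbol. There are boundedly many such $\mathcal W$. By a union bound, we may treat $\mathcal W$ as fixed and condition on $Z$. By \eqref{eq:words}, $|\mathcal T|\ge cT$.

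\medskip\noindent\textbf{Case (3).} Let $\hat\Sigma=|\mathcal T|^{-1}\sum_{t\in\mathcal T}Y_{t-1}Y_{t-1}^\top$. The eigenvalues of $E\hat\Sigma$ lie in $[\bar\sigma^{-2},\bar\sigma^2/(1-\rho^2)]$. By Lemma~\ref{l:gauss}(a), for a unit vector $v$ and $\zeta\le1$,
\[
\Pr\{|v^\top(\hat\Sigma-E\hat\Sigma)v|>\zeta\}\le2e^{-c\zeta^2T}.
\]
Take a $1/4$-net of the unit sphere on each support of size at most $C_1k$. These nets have $e^{O(k\log d)}$ points in total, and $T\gg k\log d$. So the eigenvalue condition of Lemma~\ref{l:lasso} holds with probability tending to one.

The entries of $|\mathcal T|^{-1}\sum_{t\in\mathcal T}\sigma_{Z_t}\epsilon_tY_{t-1}^\top$ are centered Gaussian quadratic forms. By Lemma~\ref{l:gauss}(a), they are all at most $C\sqrt{\log d/T}$ in absolute value with probability tending to one. Lemma~\ref{l:lasso} bounds the squared error of every row by $Ck\log d/T$. Hence $\|\hat A_a-A_{g(a)}\|_F^2=o_P(d)$, and by Assumption~\ref{a:sep} the merging is correct.

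\medskip\noindent\textbf{Case (4).} Choose a polynomial $q$ with $|xq(x)-1|\le\delta/100$ on $[\bar\sigma^{-2},\bar\sigma^2/(1-\rho^2)]$. Put $m_0=2\deg q+2$ and $\varepsilon_0=1/m_0$. Cut the time axis into $2m_0$ segments of nearly equal length, and keep the odd ones. For a label $a$ and kept segment $i$, let $\hat\Sigma_{a,i}$ and $\hat W_{a,i}$ be the averages of $Y_{t-1}Y_{t-1}^\top$ and $Y_tY_{t-1}^\top$ over the times with that label. Their conditional means are $\Sigma_{a,i}$ and $W_{a,i}=A_{g(a)}\Sigma_{a,i}$.

The frequencies of words of any fixed length agree across segments up to $o_P(1)$. So each average has at least $cT$ terms, and by \eqref{eq:cont}, $\|\Sigma_{a,i}-\Sigma_{a,1}\|_2=o_P(1)$. By the choice of $q$, the quantity
\begin{equation}\label{eq:poly}
d^{-1}\tr\big\{W_{a,1}\,q(\Sigma_{a,1})\,q(\Sigma_{a',1})\,W_{a',1}^\top\big\}
\end{equation}
is within $3\delta/100$ of $\langle A_{g(a)},A_{g(a')}\rangle$. Expand it into traces of products of at most $m_0$ factors. Estimate each product by using the sample matrix from segment $i$ for its $i$-th factor. Rule (R4) computes squared distances from these estimated inner products.

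Covariances between kept segments are smaller than every power of $1/d$. As in the proof of Lemma~\ref{l:split}, we may therefore treat the segments as independent when computing two moments. The mean of the estimator is then \eqref{eq:poly} up to $o_P(1)$.

Write each sample matrix as its mean plus a centered error $\mathcal E_i$. For a fixed matrix $X$, the Gaussian quadratic form $\tr(X\mathcal E_i)$ has variance at most $C\|X\|_F^2/T$. So the covariance operator of $\mathcal E_i$ is at most $C/T$ times the identity. Taking tensor products, for $j$ independent errors and fixed $X_1,\dots,X_j$ of bounded spectral norm,
\[
E\big\{\tr(X_1\mathcal E_1\cdots X_j\mathcal E_j)\big\}^2\le(C/T)^j\prod_{i=1}^j\|X_i\|_F^2\le(Cd/T)^j .
\]
The variance of the estimator is thus at most $C\sum_{j=1}^{m_0}d^{j-2}T^{-j}$, which is $O(1/d)$ when $T\ge d^{1-\varepsilon_0}$. Each squared distance is estimated to within $\{\delta/8+o_P(1)\}d$, so the merging is correct. \qed

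\section{Useful lemmas}\label{app:useful}

\begin{lemma}[Hedlund \cite{hedlund}]\label{l:hedlund}
The only homeomorphisms of $\{1,2\}^{\mathbb N}$ that commute with the one-sided shift are the identity and the exchange of the two symbols.
\end{lemma}

\begin{lemma}[Gaussian polynomials]\label{l:gauss}
Let $X$ be a centered Gaussian vector.
\begin{enumerate}
\item[(a)] \emph{(Hanson--Wright inequality \cite{rv}.)} If $\|\Cov(X)\|_2\le\kappa$, then for every matrix $M$ and $u>0$, with a universal constant $c$,
\[
\Pr(|X^\top MX-EX^\top MX|>u)\le2\exp\left\{-c\min\left(\frac{u^2}{\kappa^2\|M\|_F^2},\frac u{\kappa\|M\|_2}\right)\right\}.
\]
\item[(b)] \emph{(Hypercontractivity \cite[Chapter 5]{janson}.)} If $h$ is a polynomial of degree $r$ and $p\ge2$, then $\|h(X)\|_{L^p}\le(p-1)^{r/2}\|h(X)\|_{L^2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Lasso; deterministic form of the bounds in \cite{brt}]\label{l:lasso}
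For $0<c_1<c_2$ there are $C_1,C_2$ with the following property. Let $y=X\beta+e$, where $X$ has $n$ rows and $\beta$ has at most $k$ nonzero entries. Suppose that $c_1\le\|Xv\|_2^2/n\le c_2$ for all unit vectors $v$ with at most $C_1k$ nonzero entries, and that $\lambda\ge2\|X^\top e/n\|_\infty$ with $\lambda>0$. Then every minimizer $\hat\beta$ of $\|y-Xu\|_2^2/(2n)+\lambda\|u\|_1$ satisfies $\|\hat\beta-\beta\|_2^2\le C_2k\lambda^2$.
\end{lemma}

\end{document}
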